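# Walks of Bounded Length Grow Expanders: A Phase Transition in Random Walk Models of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the size-biased random walk model of Bloem-Reddy and Orbanz, a network grows one edge at a time. With probability $\alpha$ it gains a leaf, and otherwise the two ends of a random walk of length $K$ are joined. We show that the global geometry of this network has two phases. If $(1-\alpha)\mathbb E[K^{1/4}]$ exceeds an absolute constant, then almost surely, from any connected seed, all but an arbitrarily small fraction of the graph is an expander, and the mean mixing time is logarithmic. If $(1-\alpha)\mathbb E[K]<1$, the graph has sublinear cuts, its modularity tends to one, and the mean mixing time is polynomial. In particular, a rule of bounded range, applied a bounded number of times per vertex on average, can produce expansion. The proof rests on an inequality, valid on every finite connected graph, for the increase in $\ell^{4/3}$-capacity caused by one random walk edge.

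## 1. Introduction

We study the large-scale geometry of networks that grow by a local rule. The rule is that of Bloem-Reddy and Orbanz [9]. At each step, a vertex is chosen with probability proportional to its degree, and one of two things happens:

- With probability $\alpha$, the vertex receives a new leaf.
- With probability $1-\alpha$, it is joined to the endpoint of a random walk of length $K$ that starts from it.

The law of $K$ does not change as the network grows.

Two interpretations of the walk length are proposed in [9]. First, it is a length scale of interactions, to be judged against the mixing time of the graph. Second, long walks approximate preferential attachment. Both leave a question open for large graphs. The mixing time diverges with the size of the graph, so a walk of fixed length eventually fails to mix. Does every finite walk length then lead to the same kind of network? Or can a finite length already produce the global connectivity of preferential attachment?

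We show that it can, and that short walks do not. For a graph with $t$ edges, and $\theta:=(1-\alpha)\mathbb E[K]$, the results are as follows.

| | Short walks: $\theta<1$ | Long walks: $(1-\alpha)\mathbb E[K^{1/4}]>C_0$ |
|---|---|---|
| Smallest roughly balanced cut | $O(t^\theta)$ | $\Theta(t)$ |
| Modularity | tends to $1$ | bounded away from $1$ |
| Mean mixing time | $\Omega(t^{1-\theta})$ | $\Theta(\log t)$ |

The right column is the main result. It applies when $K$ is a large constant, in which case every edge that is not a leaf edge closes a cycle of bounded length.

*Background.* Random walks are a standard explanation of how preferential attachment could arise from local decisions [21, 23]. That explanation is usually assessed by comparing degrees. For the present model, the limiting degree distribution and the marginal degree limits derived in [9] do not depend on the law of $K$. Preferential attachment graphs with at least two edges per vertex, however, are also expanders [18], and random walk on them mixes in logarithmic time [22]. Proofs of these facts use that a new edge can land anywhere in the graph. Local rules, on the other hand, are observed in simulations to create communities [8]. Our results show that a single local rule has both behaviors, depending on its range.

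*Article overview.* Section 2 fixes notation, and Section 3 states the results. Section 4 describes the method, which has three parts:

- A deterministic lower bound on the effect of one random walk edge (Proposition 4.1).
- A proof that small capacities grow much faster than the graph does (Proposition 4.2).
- A bound on the number of essentially different bottlenecks (Proposition 4.3).

Section 5 lists open questions. All proofs are in Appendix A.

## 2. The model and its global statistics: Definitions

Graphs may have loops and multiple edges. Each edge has two ends, called **stubs**, and the degree of a vertex is its number of stubs. Simple random walk leaves a vertex through a uniformly chosen stub.

> **Algorithm 1** (The multigraph model $\mathbf{RW}_{\rm SB}(\alpha,P)$ of [9]). Fix $\alpha\in(0,1)$, a law $P$ on $\{1,2,\dots\}$, and a connected seed graph $G_{t_0}$ with $t_0\ge1$ edges. Obtain $G_{t+1}$ from $G_t$ as follows.
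>
> 1. Choose a uniform stub, and let $X_0$ be its vertex.
> 2. With probability $\alpha$, join a new vertex to $X_0$ (a *leaf step*).
> 3. Otherwise, draw $K\sim P$, run a simple random walk $X_0,\dots,X_K$ on $G_t$, and add the edge $\{X_0,X_K\}$ (a *walk step*).

The graph $G_t$ has $t$ edges. We write $V_t$ for its vertex set, $d_t$ for its degrees, and $\pi_t(v)=d_t(v)/2t$ for its stationary distribution. The mean of a function $f$ is $\pi_t(f)$. For $S\subset V_t$, put $\mathrm{vol}(S)=2t\,\pi_t(S)$, and let $\partial_tS$ be the set of edges with exactly one end in $S$.

The **modularity** of $G_t$ is the maximum, over partitions $(S_i)$ of $V_t$, of
$$1-\frac{\#\{\text{edges between different parts}\}}{t}-\sum_i\pi_t(S_i)^2 .$$
Let $T$ be the transition matrix of simple random walk, and let $\tilde T=(I+T)/2$ be its lazy version. The **mean mixing time** is
$$\tau_t:=\min\Big\{n:\ \sum_v\pi_t(v)\,\|\tilde T^n(v,\cdot)-\pi_t\|_{\rm TV}\le\tfrac14\Big\}.$$

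## 3. The two phases

### 3.1 Long walks

**Theorem 3.1** (Expansion). *There are absolute constants $C_0$ and $\gamma$ with the following property. Suppose that*
$$(1-\alpha)\,\mathbb E[K^{1/4}]>C_0. \tag{1}$$
*Then there is $c=c(\alpha,P)>0$ such that for every seed, almost surely, for all large $t$,*
$$|\partial_tS|\ \ge\ c\,t\,\pi_t(S)^{\gamma}\qquad\text{for all }S\subset V_t\text{ with }\pi_t(S)\le\tfrac12 .$$

No tail or aperiodicity assumption on $P$ is needed. The proof gives $\gamma=6000$, which we have not tried to optimize. Since $c$ does not depend on the seed, even the worst initial bottlenecks are eventually removed.

**Corollary 3.2.** *Assume (1). Almost surely, for all large $t$, the following hold, with deterministic constants that do not depend on the seed.*

*(a) Fix $\delta\in(0,\frac14]$. There is $U\subset V_t$ with $\pi_t(U)\ge1-\delta$ that induces an expander: every $S\subset U$ with $\mathrm{vol}(S)\le\mathrm{vol}(U)/2$ sends at least $h\,\mathrm{vol}(S)$ edges to $U\setminus S$, where $h=c\delta^\gamma/4$.*

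*(b) The modularity of $G_t$ is bounded away from $1$.*

*(c) $\tau_t=\Theta(\log t)$.*

### 3.2 Short walks

**Theorem 3.3** (Communities). *Suppose that $\theta=(1-\alpha)\mathbb E[K]<1$. Almost surely, for every $\delta>0$ and all large $t$, the set $V_t$ has a partition into parts of $\pi_t$-mass at most $\delta$, with $O(t^\theta)$ edges between different parts. The implied constant is random and depends on $\delta$. Moreover, the modularity tends to $1$, and $\liminf_t\tau_t/t^{1-\theta}>0$.*

### 3.3 Poisson lengths and preferential attachment

The default choice in [9] is $K=1+\mathrm{Poisson}(\lambda)$. For $\lambda\ge8$, Chebyshev's inequality gives $\mathbb P(K\ge\lambda/2)\ge\frac12$. Hence, with an absolute constant $C$, the graph has
$$\text{communities if }\ \lambda<\frac{\alpha}{1-\alpha},\qquad\qquad\text{expansion if }\ \lambda>\frac{C}{(1-\alpha)^4}.$$
Both phases thus occur for every $\alpha$. Proposition 3.5 of [9] recovers preferential attachment by letting $\lambda\to\infty$ at fixed $t$. Theorem 3.1 shows that one fixed, finite $\lambda$ suffices to obtain expansion at all large $t$.

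## 4. Capacity methods for growing graphs

A direct union bound over cuts does not prove Theorem 3.1. A cut with $b$ edges is crossed by only $O(b)$ walks while the graph doubles in size, and the obvious count of such cuts is $\exp(b\log(t/b))$. We therefore replace cuts by functions. Throughout, $p:=4/3$. The **energy** of a function $g$ on the vertices of a graph is
$$\mathcal E(g):=\sum_e|\nabla g(e)|^p,$$
where $\nabla g(e)$ is the difference of $g$ along $e$, in an arbitrary orientation. On $G_t$ we write $\mathcal E_t$, so that $\mathcal E_t(\mathbf 1_S)=|\partial_tS|$.

### 4.1 The gain from one edge

Let $B_g(\varphi):=\mathcal E(g+\varphi)-\mathcal E(g)-\langle\mathcal E'(g),\varphi\rangle$, which is nonnegative by convexity. Define the **gain**
$$\Gamma_g(x,y):=\inf_\varphi\Big\{B_g(\varphi)+|(g+\varphi)(x)-(g+\varphi)(y)|^p\Big\}.$$
Suppose $g$ minimizes $\mathcal E$ over a convex set. Then $\langle\mathcal E'(g),\varphi\rangle\ge0$ whenever $g+\varphi$ is in that set. Inserting the edge $\{x,y\}$ therefore raises the minimum by at least $\Gamma_g(x,y)$.

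**Proposition 4.1.** *Consider a connected graph with $t$ edges, a stationary simple random walk $(X_i)$ on it, and a function $g$. For $k\ge1$, put $g_k:=\frac1k\sum_{j=0}^{k-1}T^jg$. Then*
$$\|g-g_k\|_{L^p(\pi)}\le k\,(\mathcal E(g)/t)^{3/4}. \tag{2}$$
*Moreover, with an absolute constant $C_1\ge1$, for every $\eta\in(0,1]$,*
$$\mathcal E(g_k)\le C_1\Big(\eta^2\,\mathcal E(g)+\frac{t\,\mathbb E\,\Gamma_g(X_0,X_k)}{\eta\,k^{1/4}}\Big). \tag{3}$$

Thus, either smoothing removes most of the energy of $g$, or a random walk edge has expected gain at least of order $k^{1/4}\mathcal E(g)/t$.

The following heuristic explains the choice of exponent. For $p=2$, the gain is $|g(x)-g(y)|^2/(1+R)$, where $R$ is the effective resistance between $x$ and $y$. In a tree-like region $R$ can be of order $k$, which cancels the benefit of a long walk. For $p=1$, a cut can slide along a path at no cost to avoid the new edge. For $1<p<2$, the energy is strictly convex in the gradient, and edges with small gradient act as good conductors. This avoids both obstacles.

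### 4.2 Growth of capacities

Assume (1), and fix $k_0$ such that $(1-\alpha)\mathbb E[K^{1/4};K\le k_0]\ge C_0$. Let $\mathcal F_t$ denote the history up to time $t$.

A **demand** on $V_t$ is a function $\xi:V_t\to\mathbb R$ with $\sum_v|\xi(v)|\le2$. Write $\xi(g)=\sum_v\xi(v)g(v)$. For $u\ge t$, define
$$\mathrm{cap}_u(\xi,a):=\min\{\mathcal E_u(g):\ g:V_u\to[0,1],\ \xi(g)\ge a\},$$
with $\min\emptyset=\infty$. This is nondecreasing in $u$ and in $a$. We call $\xi$ **$(n,\delta)$-spread** at time $t$ if
$$\sum_v\big(|\xi(v)|-d_t(v)/n\big)_+\le\delta .$$
It then remains so at all later times.

**Proposition 4.2.** *If the absolute constant $C_0$ is large enough, the following holds. Let a demand $\xi$ and numbers $a,\delta\ge0$ and $b,n>0$ be $\mathcal F_t$-measurable. Put $a':=a+\delta+16k_0(b/n)^{3/4}$. On the event that $\xi$ is $(n,\delta)$-spread at time $t$ and $\mathrm{cap}_t(\xi,a)\ge b$,*
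$$\mathbb P\big(\mathrm{cap}_{2t}(\xi,a')<16b\ \big|\ \mathcal F_t\big)\le e^{-5\max(b,1)} .$$

Small capacities thus grow by a factor $16$ while the graph grows by a factor $2$. The estimate holds whatever the current graph is, and also for capacities of constant size or smaller.

### 4.3 Counting bottlenecks

We call a time **dyadic** if it is a power of two and at least $t_0$. Put $\kappa:=1/6000$.

**Proposition 4.3.** *Assume (1). There is $C=C(k_0)$ such that, almost surely, the following holds for all large dyadic $t$ and all $M=\varepsilon t\in[t^{1/400},t]$. The set $\{f:V_t\to[0,1]:\ \mathcal E_t(f)\le M\}$ has a $C\varepsilon^\kappa$-net in $L^1(\pi_t)$ with at most $\exp(C\varepsilon^\kappa M)$ elements.*

For small $\varepsilon$, this permits a union bound in Proposition 4.2. A function of small energy at time $2t$ then forces the existence of a function of much smaller energy at time $t$, with nearly the same oscillation. Iterating backwards in time proves Theorem 3.1.

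### 4.4 Related work

The closest result we know is due to Götte, Hinnenthal, Scheideler and Werthmann [13]. Using a bound of Kwok and Lau [15] on the expansion of graph powers, they turn a connected graph on a fixed set of $n$ vertices into an expander with walks of constant length. Their algorithm resamples all edges in each of $O(\log n)$ rounds, and it maintains degrees and minimum cut of order at least $\log n$. They point out that cuts of constant size are an obstacle. Logarithmic degree is also assumed in the analysis of local edge flips in [3]. At constant degree, flips yield an expander after polynomially many rewirings [12], and the construction in [16] uses walks of logarithmic length. In Algorithm 1, the average degree is bounded, the walk length can be bounded, and no edge is ever moved.

Rigorous work on attachment by random walks has largely concerned trees [1, 6, 11], where expansion cannot occur. The rooted trees of [6] have a different phase transition, at mean walk length one.

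Several tools below are adapted from elsewhere:

- Lemma 1 is the martingale argument for Markov cotype [5, 17].
- Lemma 2 combines the Markov type of the real line [5] with leverage scores, as used in spectral sparsification [7]. It is in the spirit of the diffusive bound for trees in [19].
- Two-regime bounds on $B_g$, as in Lemma 3, are used in $\ell^p$ regression [2].
- Proposition 4.3 plays the role of subspace enumeration [4].
- The deduction of Corollary 3.2 uses standard pruning and entropy arguments; compare [14, 20].

## 5. Discussion and open questions

The walk length acts as more than a local length scale: it determines whether the network has macroscopic communities. The results are asymptotic, and the constants are too large to say anything about graphs of the size fitted in [9]. Three questions remain open.

*1)* We have not shown that a single critical value of $\lambda$ separates the phases. The conditions of Theorems 3.1 and 3.3 leave a gap, and we know of no monotonicity in $\lambda$.

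*2)* Condition (1) excludes triadic closure, that is, $K=2$. This case has communities for $\alpha>\frac12$. Does it expand for small $\alpha$?

*3)* The proofs use stationarity of the walk. They do not cover the uniform-start or simple-graph variants in [9].

## Appendix A. Proofs

The letter $C$ denotes deterministic constants that may change from line to line. They are absolute in A.1 and A.3, and depend only on $k_0$ in A.4 and A.5.

### A.1 Proof of Proposition 4.1

Put $\Delta:=g(X_k)-g(X_0)$. Each step of the stationary walk uses a uniform edge, so $\mathbb E|f(X_1)-f(X_0)|^p=\mathcal E(f)/t$ for every $f$. In particular, $\|g-T^jg\|_p\le j(\mathcal E(g)/t)^{3/4}$, which gives (2). The proof of (3) uses three lemmas.

**Lemma 1.** $\mathcal E(g_k)/t\le Ck^{-2/3}\,\mathbb E|\Delta|^p$.

*Proof.* The process $T^{k-i}g(X_i)$, $0\le i\le k$, is a martingale. Its increments $D_1,\dots,D_k$ sum to $\Delta-\mathbb E[\Delta\mid X_0]$. Burkholder's inequality [10] states that $\mathbb E(\sum D_i^2)^{p/2}\le C\,\mathbb E|\sum D_i|^p$. With Hölder's inequality, it gives
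$$\frac1k\sum_i\mathbb E|D_i|^p\le k^{-p/2}\,\mathbb E\Big(\sum_iD_i^2\Big)^{p/2}\le Ck^{-2/3}\,\mathbb E|\Delta|^p .$$
By stationarity, $D_i$ has the law of $T^{k-i}g(X_1)-T^{k-i+1}g(X_0)$. By convexity, the left side is therefore at least $\mathbb E|g_k(X_1)-Tg_k(X_0)|^p$. Finally, $Tg_k(X_0)-g_k(X_0)=\mathbb E[\Delta\mid X_0]/k$, and the triangle inequality completes the proof. ∎

Put $z_e:=|\nabla g(e)|^{2/3}$, so that $\mathcal E(g)=\sum_ez_e^2$. For $\sigma>0$, give the edge $e$ resistance $\rho_e:=\max(z_e,\sigma)$, and let $R_\sigma$ be the effective resistance. By Rayleigh monotonicity, $R_\sigma/\sigma$ is nonincreasing in $\sigma$. Define
$$\sigma_*:=\inf\{\sigma>0:\ R_\sigma(X_0,X_k)\le64k\sigma\}.$$

**Lemma 2.** $\mathbb E\,\sigma_*^2\le\mathcal E(g)/(12\,t\sqrt k)$.

*Proof.* Fix $\sigma$. Put $r:=64k\sigma$ and $\Lambda(\sigma):=\sum_{e:\,z_e>\sigma}z_e$. Regard each edge as an interval of length $\rho_e$. The resulting path metric dominates $R_\sigma$.

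Call a vertex $x$ *exposed* if $R_\sigma(x,y)>r$ for some $y$ that can be reached from $x$ in at most $k$ steps. Let $Z$ be a maximal set of exposed vertices with mutual distances at least $r/16$. The open balls of radius $r/32=2k\sigma$ around points of $Z$ are disjoint. Each point of $Z$ starts a self-avoiding path with at most $k$ edges and length greater than $r$. Of the initial piece of length $2k\sigma$, at most $k\sigma$ lies on edges with $z_e\le\sigma$. Hence
$$|Z|\le\Lambda(\sigma)/(k\sigma). \tag{4}$$

Consider the Hilbert space of functions modulo constants, with squared norm $\sum_e\nabla\varphi(e)^2/\rho_e$. Let $\varphi_{xy}$ represent the functional $\varphi\mapsto\varphi(x)-\varphi(y)$, so that $\|\varphi_{xy}\|^2=R_\sigma(x,y)$. Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of the span of $\{\varphi_{zz'}:z,z'\in Z\}$. Then $n\le|Z|$.

If $R_\sigma(X_0,X_k)>r$, both $X_0$ and $X_k$ are exposed, and so lie within distance $r/16$ of $Z$. Thus $\varphi_{X_0X_k}$ lies within $2\sqrt{r/16}=\sqrt r/2$ of the span. By Pythagoras' theorem,
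$$\sum_i\big(\varphi_i(X_0)-\varphi_i(X_k)\big)^2\ge3r/4. \tag{5}$$

The eigenvalues of $T$ lie in $[-1,1]$, where $1-x^k\le k(1-x)$. The mean of the left side of (5) is therefore at most
$$k\sum_i\mathbb E\big(\varphi_i(X_0)-\varphi_i(X_1)\big)^2=\frac kt\sum_e\rho_e\ell_e,\qquad\text{where }\ \ell_e:=\sum_i\frac{\nabla\varphi_i(e)^2}{\rho_e}.$$
We have $\sum_e\ell_e=n$. Also $\ell_e\le1$ by Bessel's inequality, since the effective resistance across $e$ is at most $\rho_e$. Splitting the sum at $\rho_e=\sqrt k\,\sigma$ and using (4) gives
$$\sum_e\rho_e\ell_e\le n\sqrt k\,\sigma+\Lambda(\sqrt k\,\sigma)\le\Lambda(\sigma)/\sqrt k+\Lambda(\sqrt k\,\sigma).$$
By Markov's inequality,
$$\mathbb P(\sigma_*>\sigma)\le\frac{\Lambda(\sigma)/\sqrt k+\Lambda(\sqrt k\,\sigma)}{48\,\sigma t}.$$
Multiply by $2\sigma$ and integrate, using $\int_0^\infty\Lambda(\sigma)\,d\sigma=\mathcal E(g)$. ∎

**Lemma 3.** *Suppose that $r\ge\max(\sigma,R_\sigma(x,y))$ and $|g(x)-g(y)|\le\frac34r\sqrt\sigma$. Then $\Gamma_g(x,y)\ge|g(x)-g(y)|^2/(12r)$.*

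*Proof.* Fix $\varphi$ and an edge $e$. Write $a=\nabla g(e)$ and $b=\nabla\varphi(e)$. By Taylor's formula, the contribution $B_e$ of $e$ to $B_g(\varphi)$ is at least $\frac29b^2(|a|+|b|)^{-2/3}$. Note that $|a|\le\rho_e^{3/2}$. If $|b|\le\rho_e^{3/2}$, this gives $B_e\ge b^2/(8\rho_e)$. Otherwise, it gives $B_e\ge|b|^{4/3}/8\ge|b|\sqrt\sigma/8$. In both cases,
$$w|b|\le B_e+2w^2\rho_e\qquad\text{for all }0\le w\le\sqrt\sigma/8. \tag{6}$$

Put $w:=|g(x)-g(y)|/(6r)\le\sqrt\sigma/8$. Let $(j_e)$ be the unit current flow from $x$ to $y$, which satisfies $|j_e|\le1$. Apply (6) with $w|j_e|$ in place of $w$, and sum over edges:
$$w\,|\varphi(x)-\varphi(y)|\le B_g(\varphi)+2w^2r .$$
For $z=(g+\varphi)(x)-(g+\varphi)(y)$, we also have $w|z|\le|z|^p+w^4\le|z|^p+w^2r$. Add the two inequalities and take the infimum over $\varphi$. This gives $w|g(x)-g(y)|\le\Gamma_g(x,y)+3w^2r$, which is the claim. ∎

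*Proof of (3).* Put $\omega:=\eta k^{1/4}$, and define a random $\sigma\ge0$ by $|\Delta|=\sqrt k\,(\omega\sigma)^{3/2}$. If $\sigma>\sigma_*$, Lemma 3 applies with $r=64k\sigma$, because $\omega^{3/2}\le48\sqrt k$. It gives $\Gamma_g(X_0,X_k)\ge\omega^3\sigma^2/768$. Hence, in all cases,
$$k^{-2/3}|\Delta|^p=\omega^2\sigma^2\le\omega^2\sigma_*^2+768\,\Gamma_g(X_0,X_k)/\omega .$$
Take expectations, and apply Lemmas 1 and 2. ∎

### A.2 Proof of Proposition 4.2

Put $Y_u:=\mathrm{cap}_u(\xi,a')$. Suppose that $t\le u<2t$ and $Y_u<16b$, and let $g$ be a minimizer. For $k\le k_0$, form $g_k$ on $G_u$. It takes values in $[0,1]$. The spread condition, Hölder's inequality and (2) give
$$|\xi(g-g_k)|\le\delta+\sum_v\min\Big(|\xi(v)|,\frac{d_u(v)}n\Big)|g-g_k|(v)\le\delta+2^{1/4}\Big(\frac{2u}n\Big)^{3/4}k\Big(\frac{16b}u\Big)^{3/4}\le a'-a .$$
Thus $\xi(g_k)\ge a$, and so $\mathcal E_u(g_k)\ge b$. Now (3), with $\eta=(32C_1)^{-1/2}$, yields
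$$\mathbb E\,\Gamma_g(X_0,X_k)\ge c_1k^{1/4}\,b/u,\qquad\text{where }c_1:=\eta/(2C_1). \tag{7}$$
The choices $\varphi=0$ and $\varphi=-g$ in the definition of the gain show that
$$\Gamma_g\le\min\big(1,\mathcal E_u(g)/3\big)\le m,\qquad\text{where }m:=6\min(1,b).$$

Let $\zeta_u$ be the gain of the edge added to $G_u$, if $Y_u<16b$ and that edge comes from a walk of length at most $k_0$. Let $\zeta_u=0$ otherwise. Then $0\le\zeta_u\le m$, and $Y_{u+1}\ge Y_u+\zeta_u$ by Section 4.1. On the event $\{Y_{2t}<16b\}$, this and (7) give
$$\sum_{u=t}^{2t-1}\zeta_u\le16b\qquad\text{and}\qquad\sum_{u=t}^{2t-1}\mathbb E[\zeta_u\mid\mathcal F_u]\ge c_1C_0b/2 .$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(m^{-1}\sum_u(\frac12\mathbb E[\zeta_u\mid\mathcal F_u]-\zeta_u)\big)$ is a supermartingale. The event therefore has conditional probability at most $\exp(-(c_1C_0/4-16)\,b/m)$. As $b/m=\max(b,1)/6$, the choice $C_0=184/c_1$ suffices. ∎

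### A.3 Ancestry estimates

This subsection makes no assumption on $\alpha$ or $P$.

The *parent* of a vertex outside the seed is the vertex to which it was first attached. The **$s$-founder** of $v$ is the first vertex of $V_s$ in the sequence consisting of $v$, its parent, its grandparent, and so on. Let $f^{(s)}(v)$ be the value of $f$ at the $s$-founder of $v$.

We also assign parents to stubs. Let $H_u$ be the set of $2u$ stubs of $G_u$, and let $x\in H_u$ be the stub chosen in step 1 of Algorithm 1.

- In a leaf step, both new stubs have parent $x$.
- In a walk step, the new stub at $X_0$ has parent $x$. The parent of the other new stub is a uniformly chosen stub of $G_u$ at $X_K$.

We include these choices in the history. By stationarity, the parent of each new stub is uniform on $H_u$. Following parents from a stub at $v$, one first enters $H_s$ at a stub of the $s$-founder of $v$. We call this stub its *ancestor* in $H_s$. For $A\subset H_s$ and $u\ge s$, let $\mu_u(A)$ be the fraction of stubs in $H_u$ whose ancestor lies in $A$.

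**Lemma 4.** *Almost surely, for all large dyadic $t$, all dyadic $s\le t$, and all $u\ge t$:*

*(i) $\mu_u(A)\le C\mu_t(A)^{1/3}$ for all $A\subset H_t$.*

*(ii) $|\mu_u(A)-\mu_t(A)|\le C(s/t)^{1/3}$ for all $A\subset H_s$.*

*(iii) $\sum_{v\in V_s}d_s(v)^2/d_t(v)\le3s\,(s/t)^{1/8}$.*

*Proof.* Label stubs in order of creation. For fixed $A\subset H_s$, the process $\mu_u(A)$ is a martingale with $|\mu_{u+1}(A)-\mu_u(A)|\le1/(u+1)$. By the maximal Azuma inequality, $\sup_{u\ge t}|\mu_u(A)-\mu_t(A)|$ exceeds $x$ with probability at most $2e^{-x^2t/2}$. A union bound shows that, outside an event of probability $O(t^{-2})$,
$$\sup_{u\ge t}|\mu_u(A)-\mu_t(A)|^2\le\frac2t\log\binom{2s}{|A|}+\frac{6\log t}t$$
for all dyadic $s\le t$ and all $A\subset H_s$. By the Borel–Cantelli lemma, this holds for all large $t$, and (ii) follows. For (i), take $s=t$ and $A\neq\emptyset$, so that $y:=\mu_t(A)\ge1/(2t)$. The right side is then at most $4y\log(e/y)+6(\log t)/t\le Cy^{2/3}$.

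For (iii), put $\Phi_u:=\sum_{v\in V_s}d_s(v)^2/d_u(v)$, so that $\Phi_s=2s$. Each step decreases $\Phi_u$ by an amount in $[0,2]$. The vertex $v$ gains a stub with probability at least $d_u(v)/(2u)$, so the expected decrease is at least $\Phi_u/(4u)$. Hence $(u/t)^{1/4}\Phi_u$, for $s\le u\le t$, is a supermartingale. It starts at $2s(s/t)^{1/4}$, and its martingale part has increments bounded by $2$.

If $s<t^{2/3}$, Markov's inequality shows that (iii) fails with probability at most $t^{-1/24}$. If $s\ge t^{2/3}$, then $s(s/t)^{1/8}\ge t^{5/8}$, and Azuma's inequality bounds that probability by $\exp(-t^{1/4}/8)$. These bounds are summable over dyadic $s\le t$. ∎

For $f:V_t\to[0,1]$, define the **oscillation** $\mathrm{osc}_t(f):=\min_{m\in[0,1]}\pi_t(|f-m|)$. Functions are restricted to smaller vertex sets without comment.

**Lemma 5.** *Almost surely, for all large dyadic $t$, all $u\ge t$ and all $f:V_u\to[0,1]$,*
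$$\pi_u(|f-f^{(t)}|)\le C\,(\mathcal E_u(f)/t)^{1/6}. \tag{8}$$
*If moreover $\mathcal E_u(f)\le\varepsilon t$ with $\varepsilon\in[1/t,1]$, then*
$$|\pi_u(f)-\pi_t(f)|\le C\varepsilon^{1/9}\qquad\text{and}\qquad\mathrm{osc}_u(f)\le\mathrm{osc}_t(f)+C\varepsilon^{1/9}. \tag{9}$$

*Proof.* We may assume that $\mathcal E_u(f)\le t$. Fix a dyadic $s\in[t,u)$, and put $s':=\min(2s,u)$ and $y:=\mathcal E_u(f)/s$. For $x\in H_s$, let $q(x)$ be the sum of $|\nabla f(e)|$ over leaf edges $e$ created in $(s,s']$ whose stubs have ancestor $x$. Then $|f^{(s')}-f^{(s)}|\le q(x)$ at the vertex of every stub with ancestor $x$.

By Hölder's inequality, $\sum_xq(x)\le s\,y^{3/4}$. The set $A=\{x:q(x)>y^{1/4}\}$ thus has $\mu_s(A)\le y^{1/2}$. By Lemma 4(i),
$$\pi_u(|f^{(s')}-f^{(s)}|)\le y^{1/4}+Cy^{1/6}.$$
Since $f^{(u)}=f$, summing over $s$ gives (8).

For (9), choose a dyadic $s$ with $s\le\varepsilon^{1/3}t<2s$. It is large, because $s\ge t^{2/3}/2$. By (8), replacing $f$ by $f^{(s)}$ changes each of $\pi_u(f)$ and $\pi_t(f)$ by at most $C\varepsilon^{1/9}$. By Lemma 4(ii), $|\pi_u(f^{(s)})-\pi_t(f^{(s)})|\le C\varepsilon^{1/9}$. This proves the first bound. For the second, apply the first to $|f-m|$, whose energy is at most that of $f$. ∎

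### A.4 Proof of Proposition 4.3

We first show that a function of small energy is controlled by its values on the old vertices. The energy may exceed the number of those vertices by a large factor. Put $\beta:=6\kappa=1/1000$.

**Lemma 6.** *Assume (1). Almost surely, the following holds for all large dyadic $t$ and all dyadic $s\in[t^{3\beta/2},t]$, with $L:=t/s$. Every $f:V_t\to[0,1]$ with $\mathcal E_t(f)<sL^\beta$ satisfies*
$$\pi_t(f)\le\max_{V_s}f+CL^{-\kappa}.$$

*Proof.* By enlarging $C$, we may assume that $L$ exceeds a large constant. Choose a dyadic $t'$ with $t'\le\sqrt{st}<2t'$. Define a demand on $V_{t'}$ by
$$\xi(g):=\pi_{t'}(g)-\pi_{t'}(g^{(s)}).$$
By (8), we have $\mathrm{cap}_{t'}(\xi,a_0)\ge b_0$, where $b_0:=sL^{-\beta}$ and $a_0:=CL^{-\kappa}$.

Next we check that $\xi$ is spread. It is the difference of $\pi_{t'}$ and the measure that puts weight $\mu_{t'}(\{x\})$ at the vertex of each $x\in H_s$. Put $D:=(t'/s)^{1/24}\ge L^{1/48}/2$. Call a stub $x\in H_s$ at a vertex $v$ *bad* if
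$$\mu_{t'}(\{x\})>D/(2s)\qquad\text{or}\qquad d_s(v)/d_{t'}(v)>D^{-2}.$$
By Markov's inequality and Lemma 4(iii), the fraction of bad stubs is at most $3/D$. By Lemma 4(i), their total weight is at most $CD^{-1/3}$. If $v$ has good stubs, their total weight is at most $d_s(v)D/(2s)\le d_{t'}(v)/(sD)$. Also $\pi_{t'}(v)\le d_{t'}(v)/(sD)$. Hence $\xi$ is $(sD,CD^{-1/3})$-spread at time $t'$.

Put $b_j:=16^jb_0$, and let $J$ be the least integer with $b_J\ge sL^\beta$. Then $2^J<2L^{\beta/2}\le t/t'$. Apply Proposition 4.2 at the times $2^jt'$, for $0\le j<J$, with $b=b_j$. Each application raises the level $a$ by at most
$$CD^{-1/3}+C(L^\beta/D)^{3/4}\le CL^{-1/144}.$$
The final level is therefore $a_J\le CL^{-\kappa}$.

All numerical parameters here are deterministic functions of $(s,t,j)$. For each such triple, the probability that the hypotheses of Proposition 4.2 hold and its conclusion fails is at most $e^{-b_0}\le\exp(-t^{\beta/2})$. By the Borel–Cantelli lemma, no failure occurs for large $t$.

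It follows that $\mathrm{cap}_t(\xi,a_J)\ge sL^\beta$. Hence $\xi(f)<a_J$, and so $\pi_{t'}(f)\le\max_{V_s}f+CL^{-\kappa}$. Finally, apply (9) between times $t'$ and $t$, with $\varepsilon=sL^\beta/t'\le2L^{\beta-1/2}$. ∎

*Proof of Proposition 4.3.* We may assume that $\varepsilon$ is below a small constant, since otherwise one function forms a net. Choose a dyadic $s$ with $s\le\varepsilon^{\beta/2}M<2s$. For large $t$, we have $s\ge t^{3\beta/2}$. Also $L=t/s\ge1/\varepsilon$, so that $sL^\beta\ge\varepsilon^{-\beta/2}M/2>3M$.

Classify the functions $f$ by the vector $(\lfloor f(v)/\varepsilon\rfloor)_{v\in V_s}$. Since $|V_s|\le2s$, the logarithm of the number of classes is at most $2s\log(1+1/\varepsilon)\le C\varepsilon^\kappa M$. If $f$ and $f'$ are in the same class, then $|f-f'|\le\varepsilon$ on $V_s$, and $\mathcal E_t(|f-f'|)\le2^pM<3M$. By Lemma 6, $\pi_t(|f-f'|)\le C\varepsilon^\kappa$. Choose one function from each class. ∎

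### A.5 Proof of Theorem 3.1

Define
$$\mathrm{Osc}_t(M):=\sup\{\mathrm{osc}_t(f):\ f:V_t\to[0,1],\ \mathcal E_t(f)<M\}.$$
We bound this quantity by induction. The next lemma is the base case, and the one after it is the inductive step.

**Lemma 7.** *Assume (1). Almost surely, $\mathrm{Osc}_t(t^{1/400})\le Ct^{-1/2400}$ for all large dyadic $t$.*

*Proof.* Let $s$ and $t'$ be the largest dyadic times not exceeding $t^{1/200}$ and $t^{1/2}$, respectively. By Lemma 4(iii), for large $t$, every vertex of $V_s$ has degree at least $t^{1/20}$ at time $t'$. We work on this event, which belongs to $\mathcal F_{t'}$.

Fix distinct $v,w\in V_s$, and put $\xi(g):=g(v)-g(w)$. This demand is $(t^{1/20},0)$-spread at time $t'$. Let $y_u:=\mathrm{cap}_u(\xi,1)$. Rescaling and truncating a function shows that
$$\mathcal E_u(g)\ge y_u\,|g(v)-g(w)|^p\qquad\text{for all }g. \tag{10}$$
In particular, $\mathrm{cap}_u(\xi,\frac12)\ge y_u/4$. Since $v$ and $w$ are joined by a path of at most $s$ edges, $y_{t'}\ge s^{-1/3}$.

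At each dyadic $u\in[t',t)$, apply Proposition 4.2 with $a=\frac12$ and $b=\min(y_u,t^{1/40})/4$. For large $t$ we have $a'\le1$. Hence
$$y_{2u}\ge4\min(y_u,t^{1/40}),$$
except with conditional probability at most $e^{-5}$. There are $J\ge\frac12\log_2t$ such times $u$. The probability that at least half of them fail is at most $2^Je^{-5J/2}\le4^{-J}\le1/t$. Otherwise,
$$y_t\ge\min(2^Js^{-1/3},t^{1/40})=t^{1/40}.$$
By the Borel–Cantelli lemma, this holds for all pairs $v,w$ when $t$ is large.

If $\mathcal E_t(f)<t^{1/400}$, then (10) shows that the values of $f$ on $V_s$ differ by at most $t^{-27/1600}$. By (8), $\pi_t(|f-f^{(s)}|)\le Ct^{-1/2400}$. The claim follows. ∎

**Lemma 8.** *Assume (1). Almost surely, for all large dyadic $t$ and all powers of two $M\in[t^{1/400},t]$,*
$$\mathrm{Osc}_{2t}(M)\le\mathrm{Osc}_t(M/16)+C(M/t)^\kappa .$$

*Proof.* We may assume that $\varepsilon:=M/t$ is below a small constant. The existence of a net as in Proposition 4.3 is an event in $\mathcal F_t$. On that event, fix such a net as a function of $G_t$.

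For each $f_0$ in the net, choose $\psi:V_t\to[-1,1]$ with $\pi_t(\psi)=0$ and $\pi_t(\psi f_0)=\mathrm{osc}_t(f_0)$. To do so, take the sign of $f_0$ minus a median, with a suitable value where this difference vanishes. The demand $\xi:=\psi\pi_t$ is $(2t,0)$-spread, and $\xi(g)\le\mathrm{osc}_t(g)$ for all $g$. Hence
$$\mathrm{cap}_t(\xi,a)\ge M/16,\qquad\text{where }a:=\mathrm{Osc}_t(M/16)+\varepsilon .$$
By Proposition 4.2, $\mathrm{cap}_{2t}(\xi,a+C\varepsilon^{3/4})\ge M$ for all these demands, except with probability at most
$$\exp(C\varepsilon^\kappa M-5M/16)\le e^{-M/4}.$$
This is summable over $t$ and $M$, so the exception does not occur for large $t$.

Now let $f:V_{2t}\to[0,1]$ satisfy $\mathcal E_{2t}(f)<M$. Choose $f_0$ in the net with $\pi_t(|f-f_0|)\le C\varepsilon^\kappa$, and let $\xi$ be its demand. Then
$$\mathrm{osc}_t(f)\le\xi(f_0)+C\varepsilon^\kappa\le\xi(f)+C\varepsilon^\kappa\le a+C\varepsilon^\kappa .$$
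By (9), the same bound holds for $\mathrm{osc}_{2t}(f)$, with a larger $C$. ∎

*Proof of Theorem 3.1.* Let $t$ be large and dyadic, and let $M\in[1,t/2]$ be a power of two. Put $t_j:=2^{-j}t$ and $M_j:=16^{-j}M$. Let $J$ be the first index with $M_J\le t_J^{1/400}$. Then $J\le\lceil\log_{16}t\rceil$, so $t_J\ge t^{3/4}/2$ is still large. For $j<J$, Lemma 8 applies at time $t_{j+1}$ and energy $M_j$. Together with Lemma 7, it gives
$$\mathrm{Osc}_t(M)\le Ct_J^{-1/2400}+C\sum_{j<J}(8^{-j}M/t)^\kappa\le Ct^{-1/3200}+C(M/t)^\kappa\le C(M/t)^\kappa .$$

Now let $t\le u<2t$, and let $S\subset V_u$ satisfy $0<\pi_u(S)\le\frac12$. The graph is connected, so $|\partial_uS|\ge1$. Let $M$ be the least power of two exceeding $|\partial_uS|$. If $M>t/2$, then $|\partial_uS|\ge u/8$, and there is nothing to prove. Otherwise, (9) gives
$$\pi_u(S)=\mathrm{osc}_u(\mathbf 1_S)\le\mathrm{Osc}_t(M)+C(M/t)^{1/9}\le C\,(|\partial_uS|/u)^\kappa .$$
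This is the theorem, with $\gamma=1/\kappa$. ∎

### A.6 Proof of Corollary 3.2

**Lemma 9.** *For all $\alpha$ and $P$, almost surely, $\limsup_t\pi_t(\log d_t)\le6/\alpha$.*

*Proof.* Put $Y_t:=\sum_vd_t(v)\log d_t(v)$. Each new stub at $v\in V_t$ increases $Y_t$ by at most $\log d_t(v)+3$. The expected number of such stubs is $(2-\alpha)\pi_t(v)$. The drift of $Y_t$ is therefore at most $(1-\alpha/2)Y_t/t+6$. Its increments are $O(\log t)$, so by Azuma's inequality, almost surely,
$$Y_t\le\sum_{t_0\le u<t}\big((1-\alpha/2)Y_u/u+6\big)+o(t).$$
Taking running maxima shows that $Y_t/t$ is bounded. Taking upper limits then gives $\limsup_tY_t/t\le12/\alpha$. ∎

*Proof of (a).* Among sets $W$ with $\pi_t(W)\le\delta$ and $|\partial_tW|\le h\,\mathrm{vol}(W)$, choose one of largest volume. The empty set is allowed. Put $U:=V_t\setminus W$.

Suppose $S\subset U$ violates the claim. Then $|\partial_t(W\cup S)|\le h\,\mathrm{vol}(W\cup S)\le2ht$. By maximality, $W\cup S$ has mass greater than $\delta$. Its complement has mass at least $\pi_t(U)/2\ge\delta$. Theorem 3.1 then gives $|\partial_t(W\cup S)|\ge c\delta^\gamma t=4ht$, a contradiction. ∎

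*Proof of (b).* A partition with a part of mass at least $\frac12$ has score at most $\frac34$. In any other partition, some union of parts has mass in $[\frac14,\frac12]$. By Theorem 3.1, its score is at most $1-c4^{-\gamma}$. ∎

*Proof of (c).* Write $\pi=\pi_t$. Let $f^v_n$ be the density of $\tilde T^n(v,\cdot)$ with respect to $\pi$. By reversibility, $f^v_{n+1}=\tilde Tf^v_n$. Put $\phi(x):=x\log x$ and
$$I_n:=\sum_v\pi(v)\,\pi(\phi(f_n^v)).$$
Then $I_n\ge0$, and $I_0=\log(2t)-\pi(\log d_t)$.

We begin with the upper bound. For $a,b\ge0$,
$$\frac{\phi(a)+\phi(b)}2-\phi\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{4(a+b)} .$$
Apply this to $a=f(X_0)$ and $b=f(X_1)$, for a density $f$ and a stationary simple random walk. The inequalities of Jensen and Cauchy–Schwarz give
$$\big(\mathbb E|f(X_0)-f(X_1)|\big)^2\le8\big(\pi(\phi(f))-\pi(\phi(\tilde Tf))\big).$$

Take $U$ from (a), with $\delta=1/32$. Let $m$ be a median of $f$ under $\pi(\cdot\mid U)$. By Markov's inequality, $m\le3$. Applying (a) to the level sets of $f$ in $U$ gives $\pi(|f-m|\mathbf 1_U)\le\mathbb E|f(X_0)-f(X_1)|/(2h)$. Hence
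$$\tfrac12\pi(|f-1|)\le\pi(|f-m|)\le\frac{\mathbb E|f(X_0)-f(X_1)|}{2h}+\pi(f\mathbf 1_{U^c})+3\delta .$$
Take $f=f_n^v$, and average over $v\sim\pi$. The mean total variation distance at time $n$ is then at most
$$4\delta+\sqrt{8(I_n-I_{n+1})}\big/(2h).$$
Some $n\le128h^{-2}\log(2t)$ satisfies $I_n-I_{n+1}\le h^2/128$. For that $n$, the distance is at most $\frac14$.

For the lower bound, note that one step of the stationary lazy walk has conditional entropy at most $\log2+\pi(\log d_t)$. By Lemma 9, $I_n\ge\log(2t)-C(n+1)/\alpha$ for large $t$. On the other hand, let $\nu$ be a law at total variation distance $\varepsilon$ from $\pi$. It is a mixture, with weights $1-\varepsilon$ and $\varepsilon$, of laws whose densities are at most $1/(1-\varepsilon)$ and $2t$. By convexity, its relative entropy is at most $1+\varepsilon\log(2t)$. Thus $I_{\tau_t}\le1+\frac14\log(2t)$, and so $\tau_t=\Omega(\log t)$. ∎

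### A.7 Proof of Theorem 3.3

Fix a dyadic $s$, and partition $V_t$ according to $s$-founders. Let $N_t$ be the number of edges between different parts. A leaf step does not change $N_t$. A walk step can increase it, by one, only if the walk traverses one of these edges. Each step of the walk uses a uniform edge, so
$$\mathbb E[N_{t+1}\mid\mathcal F_t]\le(1+\theta/t)N_t .$$
Thus $N_t/\prod_{s\le u<t}(1+\theta/u)$ is a nonnegative supermartingale. Almost surely, $N_t=O(t^\theta)$ for every dyadic $s$.

Put $x_s:=\max_v\pi_s(v)$. Lemma 9 gives $x_s\log(2sx_s)=O(1)$, so $x_s\to0$. The part founded by $v$ has mass $\mu_t(A)$, where $A$ is the set of stubs of $G_s$ at $v$. By Lemma 4(i), for large $s$, this mass is at most $Cx_s^{1/3}\le\delta$ for all $v$ and all $t\ge s$. This gives the partition.

Its modularity score is at least $1-N_t/t-\delta$. Since $\delta$ is arbitrary, the modularity tends to $1$.

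Finally, the stationary lazy walk leaves its initial part within $n$ steps with probability at most $nN_t/t$. The mean total variation distance at time $n$ is therefore at least $1-nN_t/t-\delta$. With $\delta=\frac14$, we obtain $\tau_t\ge t/(2N_t)$. ∎
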